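# The Leading Constant of Stack Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the leading term in the number of actions needed to rearrange labeled objects stored in deep stacks. There are $w\ge2$ full stacks of depth $d$ and one empty stack, and an action transfers one object between the tops of two stacks. A polynomial-time algorithm is shown to solve every instance with $wd\log_w d+O(wd)$ actions. Conversely, as $\log_w d\to\infty$, almost every instance requires $(1-o(1))\,wd\log_w d$ actions, even if the capacity limits are removed. The two bounds differ by $O(d(\log\log d)^2)$ for fixed $w$, and by $O(wd)$ whenever $d\le w^w$. The lower bound shows that, although an action can be chosen in up to $w(w+1)$ ways, a long plan gains only a factor of about $w$ per action in the number of arrangements it can reach.

## I. Introduction

Container yards, vertical parking systems and store shelves save space by keeping objects in stacks. The price is paid when the objects must be reordered, since a robot can reach only the top of each stack and may have to handle one object many times. This paper asks how many times.

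Han, Stiffler, Bekris and Yu [1] formalized the question for $n=wd$ objects that fill $w$ stacks of depth $d$, with one further stack as a buffer. Their main theorem solves every instance with $O(wd\max\{\log d,\log w\})$ actions. Their lower bound counts action sequences and gives about $n\ln n/\ln(w(w+1))$, which is less than half of $n\log_w n$. Even with three stacks, these bounds leave the leading constant open.

Let $\tau=\log_w n=1+\log_w d$, and let $D(w,d)$ be the number of actions needed in the worst case. This paper proves that, for an absolute constant $C$ and all $w\ge2$, $d\ge1$,
$$
n\tau-Cn(1+\log_w\tau)^2\;\le\;D(w,d)\;\le\;n\tau+Cn .
$$
Thus $D(w,d)=(1+o(1))\,wd\log_w d$ whenever $\tau\to\infty$, whether $w$ is fixed or growing. For example, two full stacks and a buffer need $(2+o(1))\,d\log_2d$ actions. The lower bound holds for almost all instances, so in this regime the algorithm is asymptotically optimal on almost all of them. When $\tau$ is bounded, the error terms have the same order as the main term, and no leading constant is claimed.

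The lower bound is the main contribution. Its proof marks a sparse random set of objects and records only which objects lie between consecutive marks. Under this description, the choice of an origin stack and the choice of a destination stack together cost $\ln w$ on average.

**Related Work:** The closest work after [1] is by Szegedy and Yu [2]. Using Rubik tables, they solve the problem with $O(3^m wd)$ actions for $d=w^{m/2}$. This is optimal up to a constant factor when $d$ is at most a fixed power of $w$. They also state the counting bound as $\Omega(wd(1+\log_w d))$. Their result for $d\le w$ is used below as a subroutine. Geft [3] proved that finding a shortest plan is NP-hard, even at depth three.

Sorting with communicating stacks of unlimited capacity was studied by Felsner and Pergel [4] and by König and Lübbecke [5]. Biedl et al. [6] give networks with $k$ nodes that sort in $O(n\log_k n)$ moves, which is optimal up to a constant factor. Estimates of order $n\log n$ also arise for word length in Houghton's groups [7]. The multiway distribution sort inside the present algorithm is classical; see [4], [8].

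The idea of following the contents of blocks, and paying for their internal order only once, comes from the external-memory lower bounds of Floyd [9] and of Aggarwal and Vitter [10]. There the blocks are part of the machine. Here they are chosen at random and adapted to the plan, so that no constant factor is lost.

## II. Problem Formulation

There are $k=w+1$ stacks of capacity $d$, where $w\ge2$, and $n=wd$ distinct objects. An *arrangement* gives the ordered contents of every stack. It is *standard* if stacks $1,\dots,w$ are full and the last stack, the *buffer*, is empty. A *pop-and-push action* takes the top object of one stack and puts it on another stack that has a free slot. A *plan* is a sequence of actions. The following two problems are from [1].

**Problem 1. Labeled Stack Rearrangement (LSR).** Given standard arrangements $\pi_I$ and $\pi_G$, find a plan that turns $\pi_I$ into $\pi_G$.

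**Problem 2. Column-Labeled Stack Rearrangement (C-LSR).** Given the same input, find a plan that brings each object to the stack it occupies in $\pi_G$, at any depth.

The quantity $D(w,d)$ is the maximum, over all LSR instances, of the length of a shortest plan. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## III. Structural Analysis

This section measures how much a stretch of a plan can mix the objects. Capacities play no role, so the $k$ stacks are taken to be unlimited, and the $n$ objects may start in any arrangement.

Fix a plan and integers $q\ge k$ and $h\ge1$. Set
$$
\Delta=q^{3h},\qquad B=q\Delta,\qquad \Theta=q^3\Delta .
$$
The $t$-th action happens at time $t$, and an *instant* is a half-integer time. Cut the plan into consecutive *epochs* of $\Theta$ actions, and cut these into *slices* of $\Delta$ actions. The last epoch and the last slice may be shorter.

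Consider one epoch; all moves mentioned below belong to it. Let $T$ be the set of objects it moves, and let $N=|T|\le\Theta$. The *origin* and *destination* of an object in $T$ are its stacks at the start and at the end of the epoch. For each stack $i$, fix an instant $v_i$ of the epoch, its two ends included, at which the height of stack $i$ is least.

**Proposition III.1.** *The moved objects with origin $i$ form a top segment of stack $i$ at the start of the epoch. Their first moves occur from top to bottom and precede $v_i$. The moved objects with destination $i$ form a top segment of stack $i$ at the end. Their last moves occur from bottom to top and follow $v_i$.*

*Proof.* Objects at or below the least height never move. Every object initially above that height has been popped by $v_i$, and every object finally above it is pushed after $v_i$. The two orders follow from the last-in-first-out rule. ∎

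Call a moved object with destination $j$ *regular* if all its moves lie in one slice and its first move follows $v_j$. The other moved objects are *irregular*. Let $F$ be their number, and let $F_0$ be the number of objects moved in more than one slice. An irregular object that moves in a single slice has moves on both sides of some $v_j$, and this determines the slice. Hence
$$
F\le F_0+k\Delta. \tag{1}
$$

The epoch is summarized by *events*.

- A regular object has one event, at the time of its first move. This event *leaves* the origin and *enters* the destination.
- An irregular object has two events. One is at its first move and only leaves the origin. The other is at its last move and only enters the destination.

There are $N+F$ events. An object moved only once is regular, so distinct events have distinct times.

For $i\ne j$, let $\Lambda_{ij}$ list in time order the events that leave $i$ or enter $j$ and whose time $t$ satisfies $v_j<t<v_i$. The event of a regular object with origin $i$ and destination $j$ satisfies these inequalities. So $i\ne j$, and the event belongs to $\Lambda_{ij}$. The next observation is the source of the base $w$ in the lower bound.

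**Proposition III.2.** *The lists $\Lambda_{ij}$ have total length at most $w(N+F)$.*

*Proof.* Take an event at time $t$. Suppose that $a$ stacks have $v_i>t$ and $b$ stacks have $v_j<t$, so that $a+b=k$. The pairs $(i,j)$ with $v_j<t<v_i$ form an $a\times b$ grid. The event can belong only to lists in the row of the stack it leaves or in the column of the stack it enters. One row and one column cover at most $a+b-1=w$ pairs. ∎

Random marks are now added. At the start of the plan, mark each object independently with probability $1/B$. At the end of each epoch, redraw the marks of its irregular objects independently, and keep all other marks. Regularity depends only on the plan. Hence at every epoch boundary the objects are marked independently with probability $1/B$.

An event that leaves a stack carries the mark of its object at the start of the epoch. An event that enters a stack carries the mark at the end. The two rules agree for regular objects. The events of an epoch are therefore also marked independently with probability $1/B$.

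At an epoch boundary, the marks divide the stacks into *blocks*. Each marked object is a block, and so is each maximal segment of unmarked objects. Let $G,G'$ be independent copies of the number of failures before the first success, in trials of success probability $1/B$. Put
$$
Z=1+G+G',\qquad \mathbb E Z<2B .
$$
The size of the block containing a given object is stochastically dominated by $Z$. This remains true conditional on that object being unmarked.

For $x\in T$, let the *old piece* $\beta(x)$ be the set of moved objects in the block of $x$ at the start of the epoch. Define the *new piece* $\gamma(x)$ in the same way at the end. Let $r$ and $r'$ be the numbers of old and new pieces. Each is at most $2Y+k$ for a binomial variable $Y$ of mean $N/B\le q^2$. Consequently,
$$
\mathbb E r'\le3q^2,\qquad \mathbb E[rr']\le\tfrac12\mathbb E[r^2+r'^2]=O(q^4). \tag{2}
$$
The mixing performed by the epoch is measured by
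$$
K=\sum_{x\in T}\ln\frac{|\beta(x)|}{|\beta(x)\cap\gamma(x)|}.
$$

**Lemma III.1.** $\displaystyle \mathbb E K\le N\ln w+O\Big(F_0\ln q+\frac{\Theta}{q}\ln\Theta\Big).$

*Proof.* The sum is bounded in four steps.

*(i) Irregular objects.* An old piece meets at most $r'$ new pieces, so
$$
\sum_{x\in T}\frac{|\beta(x)|}{|\beta(x)\cap\gamma(x)|}\le Nr'.
$$
By (2) and the inequality $\ln y\le3\ln q+y/q^3$, the irregular objects contribute at most $3F\ln q+3\Theta/q$ to $\mathbb EK$.

*(ii) From pieces to runs.* A marked regular object has $\beta(x)=\{x\}$ and contributes zero. Let $U$ be the set of unmarked regular objects.

Extend every list $\Lambda_{ij}$ infinitely in both directions with dummy entries, marked independently with probability $1/B$. For $x\in U$ with origin $i$ and destination $j$, the *run* of $x$ is the maximal interval of unmarked entries in the extended $\Lambda_{ij}$ that contains the event of $x$. Let $\ell(x)$ be its length.

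Conditional on a given regular object $x$ being unmarked, $\ell(x)$ has exactly the distribution of $Z$, while $|\beta(x)|$ is dominated by $Z$. Therefore
$$
\mathbb E\sum_{x\in U}\big(\ln|\beta(x)|-\ln\ell(x)\big)\le0 .
$$
It remains to bound the expectation of
$$
\sum_{x\in U}\ln\frac{\ell(x)}{|\beta(x)\cap\gamma(x)|}. \tag{3}
$$

*(iii) Objects close to a mark.* Call a regular object *calm* if its slice contains no marked event. Calm objects belong to $U$. A slice contains at most $\Delta$ events, so the expected number of regular objects that are not calm is at most $N\Delta/B\le\Theta/q$.

Each term of (3) is at most $\ln\ell(x)\le\ln\Theta+\ell(x)/\Theta$. The objects of $U$ that are not calm thus contribute at most $(\Theta/q)\ln\Theta+2B$ in expectation.

*(iv) Calm objects.* Partition the calm objects into *cells*, each consisting of those with the same origin, destination and run. The claim is that every cell lies in one old piece and in one new piece.

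Let $x,y$ be in one cell, with origin $i$ and destination $j$. Any event between their events that leaves $i$ or enters $j$ belongs to their run, and is therefore unmarked.

Suppose $z$ lies between $x$ and $y$ at the start of the epoch. By Proposition III.1, its first move lies between theirs. Its leaving event is then unmarked, so $z$ is unmarked at the start. Hence $\beta(x)=\beta(y)$.

Suppose instead that $z$ lies between $x$ and $y$ at the end. Its last move lies between theirs, and its entering event is in the slice of that move. If this is the slice of $x$ or of $y$, the event is unmarked because $x$ and $y$ are calm. Otherwise the slice lies strictly between their slices, so the event belongs to their run and is again unmarked. Hence $\gamma(x)=\gamma(y)$, which proves the claim.

Write $c(x)$ for the size of the cell of $x$. By the claim and the inequality $\ln y\le y-1$, the term of a calm object in (3) is at most
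$$
\ln\frac{\ell(x)}{c(x)}\le\ln w-1+\frac{\ell(x)}{w\,c(x)} .
$$
The sum of $\ell(x)/c(x)$ over a cell is the length of its run, and distinct cells have distinct runs. By Proposition III.2, these runs contain at most $w(N+F)$ real entries in total. There are $kw$ lists, so they contain at most $2Bkw$ dummy entries in expectation. With $N_c$ denoting the number of calm objects, their expected contribution is at most
$$
(\ln w-1)\,\mathbb EN_c+N+F+2kB\;\le\;N\ln w+2F+\frac{\Theta}{q}+2kB,
$$
because $N-\mathbb EN_c\le F+\Theta/q$.

Adding the contributions, and using (1) together with $k\Delta\le kB\le\Theta/q$, gives the lemma. ∎

## IV. Sharp Bounds on Optimality

The lower bound is established first. Lemma III.1 yields a short description of the outcome of any plan, once the scale $h$ is chosen to suit that plan.

**Lemma IV.1.** *There is an absolute constant $C_0$ with the following property. Let $w\ge2$, $n\ge1$, $q\ge w+1$ and $0\le L\le qn$ be integers. From any arrangement of $n$ objects on $w+1$ stacks of unlimited capacity, at most*
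$$
w^{\,L+C_0n(\log_w q)^2}
$$
*arrangements can be reached with at most $L$ actions.*

*Proof.* It suffices to treat plans of exactly $L$ actions, since summing the bound over shorter lengths at most doubles it.

A *description* is a sequence of choices, each made from a finite list determined by the earlier choices. Its *cost* is the sum of the natural logarithms of the list sizes. If every choice is made uniformly at random, a complete description of cost $z$ appears with probability $e^{-z}$. Hence at most $e^z$ complete descriptions have cost at most $z$.

Fix a plan. For $h\ge1$, cut it into intervals of $q^{3h}$ actions, count the distinct objects moved in each interval, and let $N_h$ be the sum of these counts. Then $L\ge N_1\ge N_2\ge\dots\ge0$. For the slices and epochs at scale $h$,
$$
\sum_{\text{epochs}}N=N_{h+1},\qquad\sum_{\text{epochs}}F_0\le N_h-N_{h+1}. \tag{4}
$$

*Description at a given scale.* The first claim is that, for every $h$, the final arrangement has a description of cost at most
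$$
N_{h+1}\ln w+c\,(N_h-N_{h+1}+nh)\ln q, \tag{5}
$$
where $c\ge1$ is an absolute constant. Note that $\ln\Theta\le6h\ln q$.

If $\Theta>qn$, name the arrangement directly. There are $k(k+1)\cdots(k+n-1)\le(kn)^n\le\Theta^n$ arrangements, so (5) holds.

Otherwise there are at most $2qn/\Theta$ epochs. Draw the marks as in Section III. The description will determine, at every epoch boundary, the sequence of blocks on each stack, with each block given as an unordered set. It begins with the initial marks, at cost $n\ln2$. For each epoch it then gives three kinds of data.

1. For each stack, give the number of moved objects with that origin. If positive, this number identifies the block containing the deepest moved object. Give the moved objects of that block as a subset. The old pieces are now known. The expected cost is at most $k\ln(\Theta+1)+2kB$.

2. For each stack, give the number of new pieces on it, and say whether the lowest of them shares a block with the unmoved objects beneath. Give also the size of the intersection of every old piece with every new piece. The cost is at most $k\ln(2\Theta+2)+rr'\ln(\Theta+1)$. By (2), its expectation is $O(q^4\ln\Theta)$.

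3. Distribute each old piece $\beta$ among the new pieces, with these sizes. The number of options is
$$
\frac{|\beta|!}{\prod_\gamma|\beta\cap\gamma|!}\le\prod_{\gamma:\,\beta\cap\gamma\neq\emptyset}\left(\frac{|\beta|}{|\beta\cap\gamma|}\right)^{|\beta\cap\gamma|},
$$
so the total cost is at most $K$.

Unmoved objects keep their positions and marks, so these data determine the blocks at the next boundary. After the last epoch, give the order within every block. This costs at most the sum, over all objects, of the logarithm of the object's block size. Its expectation is at most $n\ln(2B)$.

Since $kB\le\Theta/q$ and $\Theta\ge q^6$, items 1 and 2 cost $O((\Theta/q)\ln\Theta)$ per epoch in expectation. By Lemma III.1 and (4), the expected total cost is at most
$$
N_{h+1}\ln w+O\big((N_h-N_{h+1})\ln q+n\ln\Theta\big).
$$
Some outcome of the marks costs no more than the expectation, which proves (5).

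*Choice of the scale.* Put $\lambda=\log_wq\ge1$ and $A=cn\lambda$. Choose $h\ge1$ to minimize $N_h+hA$. Comparison with the scales $h+1$ and $1$ gives
$$
N_h-N_{h+1}\le A,\qquad N_h+hA\le L+A .
$$
In particular $h\le1+L/A\le q+1$. Begin the description by naming $h$, and continue as above. By (5), the total cost divided by $\ln w$ is at most
$$
\log_w(q+1)+N_h+hA+c\lambda A\;\le\;L+O(n\lambda^2).
$$
Every arrangement reached by $L$ actions has such a description, and the lemma follows. ∎

**Corollary IV.1.** *There is an absolute constant $C$ such that, for all $w\ge2$, $d\ge1$ and every standard $\pi_I$, all but a fraction at most $w^{-n}$ of the $n!$ standard goals require at least*
$$
n\tau-Cn(1+\log_w\tau)^2
$$
*actions. This holds even if the stacks have unlimited capacity.*

*Proof.* Take $q=\lceil k\tau\rceil\le w^3\tau$, so that $\log_wq\le3(1+\log_w\tau)$. Let
$$
L=\big\lfloor n\tau-3n-9C_0n(1+\log_w\tau)^2\big\rfloor,\qquad C=9C_0+3 .
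$$
If $L<0$, the statement is trivial. Otherwise $L\le qn$, and by Lemma IV.1 at most $w^{n\tau-3n}$ goals are reachable within $L$ actions. The number of goals is $n!\ge(n/e)^n\ge w^{n\tau-2n}$. ∎

For the upper bound, the capacity $d$ is in force again. All preparatory work must fit into $O(wd)$ actions, so that only the final sorting contributes to the leading term. The first routine extends the two-class procedure of [1] to use all the stacks. A sort is *stable* if objects of equal color keep their relative order.

**Lemma IV.2.** *In a standard arrangement, let the objects of one stack be colored with at most $w^2$ ordered colors. That stack can be stably sorted by color with at most $8d$ actions, with all other stacks restored.*

*Proof.* First suppose there are $w$ colors, with class sizes $n_1,\dots,n_w\ge0$. For $j<w$, move $n_j$ objects from the $j$-th of the other full stacks to the buffer. The buffer then has exactly $n_w$ free slots. Empty the given stack, putting color $j<w$ on the $j$-th other stack and color $w$ on the buffer. Bring the classes back in the required order, and undo the first step.

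This takes at most $4d$ actions. Each class is reversed twice, so the sort is stable. For $w^2$ colors, write each color with two digits in base $w$, and sort by the low digit and then by the high digit. ∎

The next lemma uses the following published result.

**Proposition IV.1** (Szegedy and Yu [2, Proposition 16]). *Every LSR instance with $d\le w$ can be solved with $O(wd)$ actions.*

Their plan is computable in polynomial time. It is applied below to bundles of objects. The bundles are formed from perfect matchings, as in the Rubik table construction of [2].

**Lemma IV.3.** *For all $w\ge2$ and $d\ge1$, every C-LSR instance can be solved with $O(wd)$ actions.*

*Proof.* Write $d=sw+\rho$ with $0\le\rho<w$. Form a bipartite multigraph with one edge per object, joining its initial stack to its goal stack. The graph is $d$-regular, so by Kőnig's theorem it splits into $d$ perfect matchings. Collect $\rho$ of them into a set $M_0$, and divide the rest into sets $M_1,\dots,M_w$ of $s$ matchings each. Every stack starts with $\rho$ objects of $M_0$ and $s$ objects of each other $M_j$, and it must receive the same numbers.

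If $\rho>0$, use Lemma IV.2 to bring $M_0$ to the top of every stack. The top $\rho$ layers form an instance of depth $\rho<w$. Proposition IV.1 sends these objects to their goal stacks with $O(w\rho)$ actions. If $s=0$, this finishes the proof.

Next, sort every stack by the $w+1\le w^2$ classes $M_0,\dots,M_w$, with $M_0$ at the bottom. Above $M_0$, each stack consists of $w$ bundles of $s$ objects. A bundle can be moved with $s$ actions, and its internal order is irrelevant. The bundles thus form an instance of depth $w$. Proposition IV.1 gathers $M_j$ on stack $j$, for all $j\ge1$, with $O(w^2s)$ actions.

Above $M_0$, each stack now holds exactly $s$ objects for each goal stack. Use Lemma IV.2 to form new bundles by goal stack, keeping $M_0$ at the bottom. One more application of Proposition IV.1 delivers the bundles. Each of these stages takes $O(wd)$ actions. ∎

**Lemma IV.4.** *In a standard arrangement, one stack can be put into any prescribed order with $d\log_wd+O(d)$ actions, with all other stacks restored.*

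*Proof.* If $d<2w$, then $d\le w^2$ and Lemma IV.2 suffices. Otherwise let $s=\lfloor d/(2w)\rfloor$, so that $d/4\le ws\le d/2$.

The classical distribution sort is needed in the following form. Suppose $p\le w^j$ objects lie on top of a stack $S$, and every stack would have at least $p$ free slots if they were removed. Then they can be placed on any stack $S'$, in any prescribed order, with at most $p(j+1)$ actions and without moving other objects.

This is clear for $j=0$. For $j\ge1$, cut the prescribed order into $w$ consecutive classes of size at most $w^{j-1}$. Deal the classes onto the $w$ stacks other than $S$, one class per stack, putting the deepest class on $S'$ if $S'\ne S$. Then transfer the classes to $S'$ recursively, deepest first. Each class is on top of its stack when its turn comes, and the condition on free slots is inherited. The cost is at most $p+pj$.

Now consider reordering the top $p\le ws$ objects of the given stack $S$. Move $2s$ objects from each of the other $w-1$ full stacks to the buffer. Since $2sw\le d$, every stack other than $S$ then has at least $2s$ free slots. Deal the $p$ objects onto these stacks, in classes of size at most $s$ that are consecutive in the prescribed order. Each of these stacks retains at least $s$ free slots, and $S$ has room for every object not yet returned. Return the classes to $S$ by the distribution sort with $j=\lceil\log_ws\rceil$, deepest first, and restore the other stacks. The cost is at most
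$$
2d+p+p(\log_ws+2)\le p\log_wd+O(d).
$$

Finally, cut the prescribed order of the whole stack into at most four consecutive parts of size at most $ws$. Treat them from the deepest to the highest. Bring the current part to the top by Lemma IV.2 with two colors, and reorder it as above. By stability, the parts already treated remain in order directly beneath it. The total is $d\log_wd+O(d)$. ∎

The lower and upper bounds now combine into the main result.

**Theorem IV.1.** *There is an absolute constant $C$ such that, for all $w\ge2$ and $d\ge1$, with $n=wd$ and $\tau=\log_wn$,*
$$
n\tau-Cn(1+\log_w\tau)^2\;\le\;D(w,d)\;\le\;n\tau+Cn .
$$
*A plan meeting the upper bound can be computed in time polynomial in $n$. For every standard initial arrangement, the lower bound applies to all but a fraction at most $w^{-n}$ of the goals, even with unlimited capacities.*

*Proof.* The lower bound is Corollary IV.1. For the upper bound, apply Lemma IV.3, and then apply Lemma IV.4 to each of the $w$ stacks. This takes $wd\log_wd+O(wd)$ actions. The decomposition into matchings and all the routines used run in polynomial time. ∎

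Since $n\tau=wd\log_wd+wd$, the theorem specializes as follows.

**Corollary IV.2.**

1. *As $\log_wd\to\infty$, uniformly in $w\ge2$, $D(w,d)=(1+o(1))\,wd\log_wd$.*
2. *For fixed $w$ and $d\to\infty$, $|D(w,d)-wd\log_wd|=O(d(\log\log d)^2)$, with a constant depending on $w$.*
3. *If $d\le w^w$, then $|D(w,d)-wd\log_wd|=O(wd)$.*

*Proof.* For the first two parts, use $\log_w\tau\le\log_2\tau$ and $\tau\le1+\log_2d$. In the third, $\tau\le w+1\le w^2$. ∎

Algorithm 1 summarizes the construction. An instance with fewer than $wd$ objects, all starting and ending on stacks $1,\dots,w$, is also solved within $wd\log_wd+O(wd)$ actions. It suffices to fill the free slots of these stacks with imaginary objects and to skip their moves.

> **Algorithm 1.** Rearrangement from $\pi_I$ to $\pi_G$.
> 1. Split the objects into $M_0,\dots,M_w$ using perfect matchings.
> 2. Send the objects of $M_0$ to their goal stacks.
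> 3. Gather $M_j$ on stack $j$, for $j=1,\dots,w$.
> 4. Form bundles by goal stack and deliver them.
> 5. Put each stack in its goal order by Lemma IV.4.

## V. Conclusion

This paper shows that rearranging deep stacks takes $(1+o(1))\log_wd$ actions per object as $\log_wd\to\infty$, both in the worst case and for almost all instances. The lower bound ignores capacities, while the algorithm needs only one empty stack. The shortage of free space therefore affects only lower-order terms in this regime.

Two questions remain. For fixed $w$, the bounds differ by $O(d(\log\log d)^2)$, and it is not settled here whether $D(w,d)\ge wd\log_wd-O(d)$. When $d$ is at most a fixed power of $w$, the $O(wd)$ terms are no longer negligible, and the present method does not determine the leading constant.
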